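\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dom}{dom}

\title{The Price of Abstract Smoothing:\\ Sharp Oracle Complexity for Strongly Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex composite problems whose nonsmooth component is seen only through a family of smooth approximations, with error $B\eta$ and gradient Lipschitz constant $C/\eta$. Wu, Xu and Zhang recently replaced Nesterov's max-form smoothing by an abstract compatibility condition on this family, with no loss in the order of complexity. We determine what this replacement costs. After $N$ oracle calls, the minimax objective gap is $(\kappa+o(1))BC/(\mu N^2)$, where $\kappa=\frac12(\log2+\pi/\sqrt3)^3\approx7.878$ for compatible families and $\kappa=\pi^2/8\approx1.234$ for jointly convex families, which include all max-form smoothings. For the squared distance to the solution, the constants are $27/4$ and $1$. Without compatibility, both constants are at least $8.4$. The lower bounds hold for randomized methods that choose the smoothing parameter adaptively. The upper bounds are attained by a deterministic sliding method that needs only $\mathcal O(\log(1/\epsilon))$ gradients of the smooth component.
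\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \Psi(x):=f(x)+h(x)+\chi(x).
\end{equation}
Here $f$ is convex with an $L$-Lipschitz gradient, and $h$ is convex and finite. The term $\chi$ is proper, closed and $\mu$-strongly convex, has a computable proximal mapping, and may include the indicator of a feasible set. The function $h$ is available only through differentiable convex functions $h_\eta:\R^n\to\R$, $\eta>0$, such that
\begin{equation}\label{plain}
h_\eta\le h\le h_\eta+B\eta,\qquad \|\nabla h_\eta(x)-\nabla h_\eta(z)\|\le\frac C\eta\|x-z\|.
\end{equation}

The original example is due to Nesterov \cite{Nes05}. If $h(x)=\max_{y\in Y}\{\ip{Kx}{y}-J(y)\}$, one takes
\begin{equation}\label{maxform}
h_\eta(x)=\max_{y\in Y}\{\ip{Kx}{y}-J(y)-\eta d(y)\}
\end{equation}
with a prox-function $0\le d\le B$. Beck and Teboulle \cite{BT} built a general theory of smoothing on conditions of the type \eqref{plain}. For strongly convex problems, decreasing $\eta$ in stages gives an $\epsilon$-solution after $\mathcal O(\sqrt{BC/(\mu\epsilon)})$ evaluations of $\nabla h_\eta$; see \cite{AH,ACN,WG}. This order cannot be improved \cite{OX}. Gradient sliding \cite{Lan,LO} attains it with only $\mathcal O(\sqrt{L/\mu}\log(1/\epsilon))$ evaluations of $\nabla f$.

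For max-form problems, the smoothing parameter can also be changed at every iteration \cite{Nes05b,TD}. When $f\equiv0$ and $J$ is affine, the excessive gap technique \cite{Nes05b} has objective gap at most $4BC/(\mu N^2)$. With a quadratic $d$, the method of Chambolle and Pock \cite{CP} bounds $\mu\|x_N-x^*\|^2$ by about $2BC/(\mu N^2)$. Both methods work with the representation \eqref{maxform} itself.

Wu, Xu and Zhang \cite{WXZ} combined sliding with a continually decreasing parameter in their restart-free method RF-ASSGS. In place of \eqref{maxform}, they assume \eqref{plain} together with the \emph{compatibility} condition
\begin{equation}\label{compat}
0\le h_{\eta'}-h_\eta\le B(\eta-\eta'),\qquad 0<\eta'\le\eta.
\end{equation}
With an exact oracle and large $L/\mu$, their schedule makes about $63\sqrt{BC/(\mu\epsilon)}$ calls as $\epsilon\to0$.

Sharp constants are known in several settings with a single smooth function. Examples include the optimized gradient method \cite{KF}, the information-theoretic exact method \cite{TDr,DT}, and their proximal versions \cite{JDR,UBDT}. Zoll and Grimmer \cite{ZG} optimize methods for inexactly smooth functions, where the oracle returns subgradients of the objective itself. We know of no sharp constant for \eqref{prob} when the method may choose which approximation $h_\eta$ to query.

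Since \eqref{plain}, \eqref{maxform} and \eqref{compat} lead to the same order of complexity, the choice among them might appear to matter only for the proofs. We therefore ask:
\emph{Does a compatible family give an algorithm as much information as a max-form smoothing with the same constants? Does it give more than a family that only satisfies \eqref{plain}?}

\subsection{Contributions}

The answers are no and yes, respectively. Put $h_0:=h$ and consider three classes of families:
\begin{itemize}
\item $\cP$, the families satisfying \eqref{plain};
\item $\cC$, those that also satisfy \eqref{compat};
\item $\cJ$, those in $\cP$ for which $(x,\eta)\mapsto h_\eta(x)$ is convex on $\R^n\times[0,\infty)$.
\end{itemize}
Every max-form smoothing lies in $\cJ$, as do all three examples in \cite{WXZ}. Moreover $\cJ\subset\cC\subset\cP$, because a convex function of $\eta\ge0$ lying between $h(x)-B\eta$ and $h(x)$ has all its slopes in $[-B,0]$.

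We show that the smallest worst-case error attainable with $N$ oracle calls is $(\kappa+o(1))BC/(\mu N^2)$, with $\kappa$ given in Table~\ref{tab}. For $\cP$ we prove only a lower bound.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Family & Gap $\Psi(x)-\Psi^*$ & Distance $\mu\|x-x^*\|^2$\\
\midrule
jointly convex, $\cJ$ & $\pi^2/8\approx1.234$ & $1$\\[2pt]
compatible, $\cC$ & $\frac12\bigl(\log2+\pi/\sqrt3\bigr)^3\approx7.878$ & $27/4$\\[2pt]
general, $\cP$ & at least $8.4$ & at least $8.4$\\
\bottomrule
\end{tabular}
\caption{The constant $\kappa$ for the two error criteria.}\label{tab}
\end{table}

\begin{itemize}
\item \textbf{Upper bounds.} A deterministic method attains each of the four constants for $\cJ$ and $\cC$, for arbitrary $f$ and $\chi$. It uses $\mathcal O((1+\sqrt{L/\mu})\log(1/\epsilon))$ gradients of $f$ (Theorem~\ref{thm:upper}). For the objective gap on $\cC$, it reduces the factor $63$ above to $2.81$.

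\item \textbf{Lower bounds.} No randomized method has a smaller constant, however it selects its points and smoothing parameters (Theorem~\ref{thm:lower}). The proof constructs one family that reveals at most one new direction per call at all values of $\eta$ simultaneously.
\end{itemize}

Thus passing from joint convexity to compatibility multiplies the number of calls needed for a given gap by about $2.53$. Dropping compatibility increases it further.

\subsection{Organization}

Section~\ref{sec:upper} describes the algorithm and proves the upper bounds. Section~\ref{sec:lower} constructs the hard families and proves the lower bounds. Section~\ref{sec:concl} states what remains open.

\subsection{Notations}

The norm is Euclidean, $x^*$ minimizes $\Psi$, and $a_+=\max\{a,0\}$. An oracle call takes any $(y,\eta)\in\R^n\times(0,\infty)$ and returns $h_\eta(y)$ and $\nabla h_\eta(y)$. This is the exact-oracle case of \cite{WXZ}, with $f$ and $h_\eta$ defined on the whole space, as they are in the examples there. We write $N_H$ for the number of oracle calls and $N_f$ for the number of gradients of $f$.

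We always normalize to
\[
\mu=B=C=1 .
\]
To do so, put $\ell=\sqrt{BC}/\mu$, and replace $\Psi(x)$ by $\Psi(\ell x)/(\mu\ell^2)$ and $h_\eta(x)$ by $h_{C\eta/\mu}(\ell x)/(\mu\ell^2)$. This preserves the three classes, turns $L$ into $L/\mu$, and divides both errors by $BC/\mu$.

We attach the exponent $\nu=2$ to $\cJ$ and $\nu=3$ to $\cC$. For $0\le m<1$ set
\[
\rho(m)=(1-m)^{1/\nu-1}(1+m)^{-1/\nu},\qquad I_\nu=\int_0^1\rho(m)\,dm .
\]
The function $w=(\frac{1-m}{1+m})^{1/\nu}$ satisfies $-\nu w'=2\rho/(1+m)$. From this and direct differentiation,
\begin{equation}\label{rho}
I_\nu=\int_0^1\frac{\nu\,dw}{1+w^\nu},\qquad
\int_0^1\frac{1-m}{1+m}\,\rho\,dm=\nu-I_\nu,\qquad
\frac{\rho'}{\rho}=\frac{m+1-2/\nu}{1-m^2}\ge0 .
\end{equation}
In particular $I_2=\pi/2$ and $I_3=\log2+\pi/\sqrt3$. The first two rows of Table~\ref{tab} therefore read $\kappa=I_\nu^\nu/2$ for the gap and $\kappa=\nu^\nu/4$ for the distance.

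\section{An optimized smoothed gradient sliding algorithm}\label{sec:upper}

A \emph{schedule} consists of numbers $1>m_0>m_1>\dots>m_N\ge0$ and $\eta_1,\dots,\eta_N>0$. We put $\eta_0=0$ and
\[
\Lambda_t=1-m_t,\qquad \lambda_t=m_{t-1}-m_t,\qquad c_t=\Lambda_t\eta_t,
\]
and we require
\begin{equation}\label{sched}
\lambda_t^2=c_{t-1}(1-m_t^2)+c_t(1-m_{t-1}^2)+c_{t-1}c_t,\qquad 1\le t\le N .
\end{equation}

Algorithm~\ref{alg} makes one oracle call and one proximal step per iteration. It evaluates $\nabla f$ at most $M$ times, because $0<\Lambda_{t-1}<1$. The idea of running a single sequence of proximal steps, and building the query points from its increments, comes from OptISTA \cite{JDR}; see also \cite{UBDT}. Condition \eqref{sched} allows the smoothing parameter to vary from step to step.

\begin{algorithm}[h]
\caption{Optimized smoothed gradient sliding}\label{alg}
\begin{algorithmic}[1]
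\REQUIRE $x_0\in\dom\chi$, a schedule, and an integer $M\ge1$. Set $z_0=\bar x_0=x_0$.
\FOR{$t=1,\dots,N$}
\STATE If $t=1$ or $\lfloor M\Lambda_{t-1}\rfloor>\lfloor M\Lambda_{t-2}\rfloor$, set $g^f_t=\nabla f(\bar x_{t-1})$. Otherwise set $g_t^f=g_{t-1}^f$.
\STATE Set $\gamma_t=(c_t+\lambda_tm_t)/(1-m_{t-1}m_t)$ and $\omega_t=m_{t-1}+\lambda_t/\gamma_t$.
\STATE Set $y_t=(x_{t-1}-m_tz_{t-1})/\Lambda_t$ and $g_t=g_t^f+\nabla h_{\eta_t}(y_t)$.
\STATE Compute $x_t=\arg\min_x\{\ip{g_t}{x}+\chi(x)+\|x-x_{t-1}\|^2/(2\gamma_t)\}$.
\STATE Set $z_t=z_{t-1}+\omega_t(x_t-x_{t-1})$ and $\bar x_t=(x_t-m_tz_t)/\Lambda_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

We need two lemmas. The first collects the identities that \eqref{sched} is designed to produce.

\begin{lemma}\label{lem:par}
Let $\alpha_t=1-m_t\omega_t$ and $\beta_t=m_{t-1}\omega_t-1$. Then
\begin{equation}\label{ident}
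\alpha_t=\frac{c_t}{\gamma_t},\qquad
\beta_t=c_{t-1}\Bigl(1+\frac1{\gamma_t}\Bigr),\qquad
\frac{\alpha_t}{\gamma_t}+\beta_t\Bigl(1+\frac1{\gamma_t}\Bigr)=\omega_t^2-1 .
\end{equation}
Moreover $\alpha_t>0$, $\beta_1=0$, $0\le\beta_t\le\lambda_t\omega_t$, and $1<\omega_1\le\dots\le\omega_N$.
\end{lemma}

\begin{proof}
Write $d=c_t+\lambda_tm_t>0$. Then $\omega_t=(\lambda_t+c_tm_{t-1})/d$, and so
\[
\alpha_t=\frac{c_t(1-m_{t-1}m_t)}d,\qquad
\beta_t=\frac{\lambda_t^2-c_t(1-m_{t-1}^2)}d,\qquad
1+\frac1{\gamma_t}=\frac{1-m_t^2+c_t}d .
\]
With \eqref{sched}, this gives the first two identities. Since $1/\gamma_t=(\omega_t-m_{t-1})/\lambda_t$ and $1+1/\gamma_t=(\omega_t-m_t)/\lambda_t$, the third is the expansion
\[
(1-m_t\omega_t)(\omega_t-m_{t-1})+(m_{t-1}\omega_t-1)(\omega_t-m_t)=\lambda_t(\omega_t^2-1).
\]
The claims on $\alpha_t$ and $\beta_t$ follow from \eqref{ident} and $\alpha_t+\beta_t=\lambda_t\omega_t$. Finally, $\omega_1=1/m_0$, and $m_t\omega_t\le1\le m_t\omega_{t+1}$ for $t<N$.
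\end{proof}

Translate the origin so that $x^*=0$, and let $\chi_0=\chi-\frac12\|\cdot\|^2$, which is convex. Fix a stopping index $1\le k\le N$. Put $e_t=x_t-x_{t-1}$ for $t\le k$, and read every term containing $e_{k+1}$ as zero. The update rules give
\begin{equation}\label{incr}
\Lambda_t\bar x_t-\Lambda_{t-1}\bar x_{t-1}=\lambda_tz_t-\beta_te_t,\qquad
\Lambda_t(\bar x_t-y_t)=\alpha_te_t .
\end{equation}
The analysis uses the look-ahead points $\hat x_t=\bar x_t-\beta_{t+1}e_{t+1}/\Lambda_t$, which satisfy $\hat x_0=x_0$ and $\hat x_k=\bar x_k$. Define
\begin{align*}
U_t&=\Lambda_t\hat x_t-\Lambda_{t-1}\hat x_{t-1}=\lambda_tz_t-\beta_{t+1}e_{t+1},\\
R_t&=\frac{\Lambda_t}{2\eta_t}\|\hat x_t-y_t\|^2=\frac1{2c_t}\|\alpha_te_t-\beta_{t+1}e_{t+1}\|^2,\\
\Phi_t&=\tfrac12\|x_t\|^2-m_t\ip{x_t}{z_t}+\tfrac12\|z_t\|^2
=\tfrac12\Lambda_t^2\|\bar x_t\|^2+\tfrac12(1-m_t^2)\|z_t\|^2 .
\end{align*}
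For a function $\varphi$, write
\[
[\varphi]_k=\Lambda_k\bigl(\varphi(\bar x_k)-\varphi(0)\bigr)-\Lambda_0\bigl(\varphi(x_0)-\varphi(0)\bigr).
\]
The second lemma shows that the proximal steps absorb the smoothness errors $R_t$.

\begin{lemma}\label{lem:prox}
We have $\bar x_k\in\dom\chi$ and
$\ \sum_{t=1}^k\bigl(\ip{g_t}{U_t}+R_t\bigr)\le\Phi_0-\Phi_k-[\chi_0]_k$.
\end{lemma}

\begin{proof}
By optimality of $x_t$, the vector $s_t=-g_t-x_t-e_t/\gamma_t$ lies in $\partial\chi_0(x_t)$. We have
\[
z_t=(1-\omega_1)x_0+\sum_{1\le j<t}(\omega_j-\omega_{j+1})x_j+\omega_tx_t .
\]
By Lemma~\ref{lem:par}, it follows that $U_t=\sum_jP_{tj}x_j$ with $P_{tj}\le0$ for $j\ne t$ and $\sum_jP_{tj}=\lambda_t$. The subgradient inequality then gives
\[
\ip{s_t}{U_t}=\sum_{j\ne t}P_{tj}\ip{s_t}{x_j-x_t}+\lambda_t\ip{s_t}{x_t}
\ge\sum_jP_{tj}\chi_0(x_j)-\lambda_t\chi_0(0).
\]
The identity $\Lambda_0x_0+\sum_tU_t=x_k-m_kz_k$ holds coefficient by coefficient in $x_0,\dots,x_k$. The coefficients on its right side are nonnegative and sum to $\Lambda_k$. Hence $\bar x_k\in\dom\chi$, and Jensen's inequality yields
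\begin{equation}\label{chi}
\sum_{t=1}^k\ip{s_t}{U_t}\ge[\chi_0]_k .
\end{equation}

Next, substitute $x_{t-1}=x_t-e_t$ and $z_{t-1}=z_t-\omega_te_t$ into $\Phi_{t-1}$. This gives
\[
\Phi_t-\Phi_{t-1}=\lambda_t\ip{x_t+e_t/\gamma_t}{z_t}-\beta_t\ip{x_{t-1}}{e_t}-\tfrac12(\omega_t^2-1)\|e_t\|^2 .
\]
Expanding $R_t$ and using \eqref{ident} with $\beta_1=0$, we also get
\[
\sum_{t=1}^kR_t=\sum_{t=1}^k\Bigl(\tfrac12(\omega_t^2-1)\|e_t\|^2-\frac{\beta_{t+1}}{\gamma_t}\ip{e_t}{e_{t+1}}\Bigr).
\]
Adding these identities shows that $\Phi_k-\Phi_0+\sum_tR_t=\sum_t\ip{x_t+e_t/\gamma_t}{U_t}$. Since $x_t+e_t/\gamma_t=-g_t-s_t$, the lemma follows from \eqref{chi}.
\end{proof}

The class of the family enters the analysis only through the accumulated smoothing bias $\mathcal B$.

\begin{assumption}\label{ass}
One of the following holds.
\begin{itemize}
\item[(J)] The family is in $\cJ$ and $c_1=\dots=c_N$. In this case $\mathcal B:=c_N$.
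\item[(C)] The family is in $\cC$ and $\eta_1\ge\dots\ge\eta_N$. In this case $\mathcal B:=\Lambda_1\eta_1+\sum_{t=2}^N\lambda_t\eta_t$.
\end{itemize}
In addition, $\lambda_t\le1/M$ for all $t$, and $\vartheta:=36L/(M\Lambda_0^2)<1$.
\end{assumption}

Case (J) exploits convexity in the smoothing parameter, as is done in \cite{Nes05b,TD}. Case (C) uses \eqref{compat} in the same way as \cite{WXZ}.

\begin{theorem}\label{thm:main}
Let $\cE_t=\Psi(\bar x_t)-\Psi^*-\frac{m_t}2\|\bar x_t-x^*\|^2+\frac{1+m_t}2\|z_t-x^*\|^2$. Under Assumption~\ref{ass},
\[
\Lambda_N\cE_N\le\frac{\Lambda_0\cE_0+\mathcal B}{1-\vartheta}.
\]
\end{theorem}

\begin{proof}
We keep $x^*=0$ and fix $k$ as above.

\emph{The term $h$.} Apply the smoothness inequality for $h_{\eta_t}$ at $y_t$, and then bound the linearization by the function. This gives
\[
\Lambda_th_{\eta_t}(\hat x_t)\le
\Lambda_th_{\eta_t}\Bigl(\frac{\Lambda_{t-1}}{\Lambda_t}\hat x_{t-1}\Bigr)+\ip{\nabla h_{\eta_t}(y_t)}{U_t}+R_t .
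\]
The first term on the right is at most $\Lambda_{t-1}h_{\eta_{t-1}}(\hat x_{t-1})+\lambda_th(0)+\varepsilon_t$, with $\varepsilon_t$ as follows.
\begin{itemize}
\item For $t=1$ we may take $\varepsilon_1=0$, by $h_{\eta_1}\le h$ and convexity of $h$.
\item For $t\ge2$ in case (J) we may take $\varepsilon_t=0$. Indeed $\eta_t=\Lambda_{t-1}\eta_{t-1}/\Lambda_t$, so joint convexity applies to the points $(\hat x_{t-1},\eta_{t-1})$ and $(0,0)$.
\item For $t\ge2$ in case (C) we may take $\varepsilon_t=\Lambda_{t-1}(\eta_{t-1}-\eta_t)$, by convexity of $h_{\eta_t}$ and \eqref{compat}.
\end{itemize}
In both cases $\Lambda_k\eta_k+\sum_{t\le k}\varepsilon_t\le\mathcal B$; in case (C) this is summation by parts. Summing over $t$ and using $h\le h_{\eta_k}+\eta_k$, we obtain
\begin{equation}\label{hpart}
[h]_k\le\sum_{t=1}^k\bigl(\ip{\nabla h_{\eta_t}(y_t)}{U_t}+R_t\bigr)+\mathcal B .
\end{equation}

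\emph{The term $f$.} The iterations $1,\dots,k$ split into at most $M$ blocks $i<t\le j$, on each of which $g_t^f=\nabla f(\bar x_i)$ and $\Lambda_j-\Lambda_i\le2/M$. On such a block, smoothness and convexity give
\[
\Lambda_j\bigl(f(\hat x_j)-f(0)\bigr)-\Lambda_i\bigl(f(\hat x_i)-f(0)\bigr)
\le\sum_{i<t\le j}\ip{g_t^f}{U_t}+\frac{L\Lambda_j}2\|\hat x_j-\bar x_i\|^2 .
\]
Let $D=\max_{0\le t\le N}\|z_t\|$. We have $\beta_te_t=(\beta_t/\omega_t)(z_t-z_{t-1})$ with $0\le\beta_t/\omega_t\le\lambda_t$. Hence $\|\beta_te_t\|\le2\lambda_tD$ and $\|\lambda_tz_t-\beta_te_t\|\le\lambda_tD$. By \eqref{incr}, $\|\bar x_t\|\le D$ for all $t$, and
\[
\Lambda_j\|\hat x_j-\bar x_i\|\le2D(\Lambda_j-\Lambda_i)+2D/M\le6D/M .
\]
Summing over the blocks and using $\Lambda_j\ge\Lambda_0$, we get
\begin{equation}\label{fpart}
[f]_k\le\sum_{t=1}^k\ip{g_t^f}{U_t}+\frac{18LD^2}{M\Lambda_0}
=\sum_{t=1}^k\ip{g_t^f}{U_t}+\vartheta\,\frac{\Lambda_0D^2}2 .
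\end{equation}

\emph{Combining the bounds.} We have $[f]_k+[h]_k+[\chi_0]_k+\Phi_k-\Phi_0=\Lambda_k\cE_k-\Lambda_0\cE_0$. So \eqref{hpart}, \eqref{fpart} and Lemma~\ref{lem:prox} give
\[
\Lambda_k\cE_k\le\Lambda_0\cE_0+\mathcal B+\vartheta\Lambda_0D^2/2 ,
\]
and this also holds for $k=0$. Since $\Psi(x)-\Psi^*\ge\frac12\|x-x^*\|^2$,
\begin{equation}\label{Elow}
\cE_k\ge\tfrac12(1+m_k)\|z_k-x^*\|^2 .
\end{equation}
Therefore $\Lambda_0D^2/2\le\max_k\Lambda_k\cE_k$. Taking the maximum over $k$ and rearranging proves the theorem.
\end{proof}

To obtain a starting point we use \cite[Theorem~3]{WXZ} with the Euclidean distance and an exact oracle. In our normalization it states the following. Suppose the family is in $\cC$, and a point with gap at most a known number $\Delta_0$ is given. Then, for $0<\epsilon'<\Delta_0$, RF-ASSGS finds a point with gap at most $\epsilon'$ using
\begin{equation}\label{warm}
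N_f=\mathcal O\bigl((1+\sqrt L)(1+\log(\Delta_0/\epsilon'))\bigr),\qquad
N_H=\mathcal O\bigl(N_f+1/\sqrt{\epsilon'}\bigr),
\end{equation}
where the implied constants are absolute.

\begin{theorem}\label{thm:upper}
Fix $L,\mu,B,C,\Delta_0>0$, the class $\cJ$ or $\cC$, and one of the two criteria. Let $\kappa$ be the corresponding entry of Table~\ref{tab}. Given a point with gap at most $\Delta_0$, a deterministic method reaches error at most $\epsilon$ with
\[
N_H\le(1+o(1))\sqrt{\frac{\kappa BC}{\mu\epsilon}},\qquad
N_f=\mathcal O\Bigl(\bigl(1+\sqrt{L/\mu}\bigr)\log\frac{\Delta_0}\epsilon\Bigr)
\]
as $\epsilon\to0$, uniformly in the instance and the dimension.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$ and $\bar m\in[0,1)$, and define $\hat m$ by $1-\hat m=\delta^3(1-\bar m)$. Run RF-ASSGS with $\epsilon'=\epsilon/\delta^2$ and call its output $x_0$. By \eqref{warm}, this takes $(\mathcal O(\delta)+o(1))/\sqrt\epsilon$ oracle calls. It guarantees $\cE_0\le2\epsilon/\delta^2$.

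\emph{The schedule.} We take $\eta_t=\epsilon\psi(m_t)$ for $t\ge1$, where
\[
\psi(m)=\frac{1-\bar m}{1-m}\quad\text{for }\cJ,\qquad
\psi(m)=\frac{(1-\bar m)\rho(m)}{\int_{\bar m}^1\rho}\quad\text{for }\cC .
\]
The nodes are generated backward from $m_N=\bar m$. Given a node $m_t\le\hat m$, solve \eqref{sched} for $m_{t-1}\in(m_t,\frac{1+\hat m}2)$. The right side of \eqref{sched} is of exact order $\epsilon$ on this interval. So for small $\epsilon$ a solution exists by the intermediate value theorem, and $\lambda_t$ is of exact order $\sqrt\epsilon$. Label the first node above $\hat m$ as $m_1$, which determines $N$. Then solve \eqref{sched} once more, with $c_0=0$, to get $m_0$.

Uniformly for $t\ge2$, equation \eqref{sched} gives $\lambda_t=(1+o(1))(1-m_t)\sqrt{2(1+m_t)\epsilon\psi(m_t)}$. Convergence of Riemann sums then yields
\begin{equation}\label{count}
\lim_{\epsilon\to0}N\sqrt\epsilon
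\le\int_{\bar m}^1\frac{dm}{(1-m)\sqrt{2(1+m)\psi(m)}}=\sqrt{\kappa(\bar m)},
\qquad \kappa(\bar m):=\frac{\bigl(\int_{\bar m}^1\rho\bigr)^\nu}{2(1-\bar m)} .
\end{equation}
The equality holds because, in both cases, the integrand is a constant multiple of $\rho$.

\emph{The error.} For $\cJ$, all $c_t$ with $t\ge1$ equal $\epsilon\Lambda_N$. For $\cC$, the function $\psi$ is increasing, so the $\eta_t$ decrease and $\mathcal B\le\epsilon\int_{\bar m}^1\psi=\epsilon\Lambda_N$. Take $M=\lceil144L/(\delta(1-\hat m)^2)\rceil$, which does not depend on $\epsilon$. Since $\frac12(1-\hat m)\le\Lambda_0\le\delta^3\Lambda_N$, Assumption~\ref{ass} holds for small $\epsilon$ with $\vartheta\le\delta$. Theorem~\ref{thm:main} gives
\[
\cE_N\le\frac{1+2\delta}{1-\delta}\,\epsilon .
\]

For the gap, take $\bar m=0$ and return $\bar x_N$. Then $\Psi(\bar x_N)-\Psi^*\le\cE_N$, and $\kappa(0)=I_\nu^\nu/2$.

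For the distance, take $\bar m=1-\delta$ and return $z_N$. By \eqref{Elow}, $\|z_N-x^*\|^2\le\cE_N/(1-\delta/2)$. As $\delta\to0$ we have $\int_{\bar m}^1\rho\sim\nu(\delta/2)^{1/\nu}$, so $\kappa(\bar m)\to\nu^\nu/4$.

Finally, shrink $\epsilon$ by a factor $1-\mathcal O(\delta)$ to meet the target accuracy. Let $\delta\to0$ slowly enough with $\epsilon$ that the estimates above apply and $M=o(\log(1/\epsilon))$. Then \eqref{warm} and \eqref{count} give the stated counts.
\end{proof}

\begin{remark}
The limiting schedules are simple. For the gap on $\cJ$, the construction gives $B\eta_t\approx\epsilon/(1-\cos\frac{\pi t}{2N})$. For the distance, it gives $\eta_t\approx C/(\mu t^2)$ on $\cJ$ and $\eta_t\approx9C/(4\mu t^2)$ on $\cC$.
\end{remark}

\section{Smoothing families that are hard at every level}\label{sec:lower}

Throughout this section $f\equiv0$ and $\chi=\frac12\|\cdot\|^2$. We smooth a maximum of affine functions, as in \cite{GN}, and the triangular pattern of their slopes is modeled on the exact lower bounds of \cite{DT}. The random rotation, and the radial term that handles large queries, are standard tools against randomized methods \cite{WS,DG}.

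The new difficulty is that the method chooses $\eta$, while the hardest slope depends on $\eta$. We therefore attach a whole interval of slopes to each hidden direction. Their heights vary with $\eta$ so that slopes steeper than the hardest one are never needed in the oracle's answer.

\subsection{The construction}

A \emph{chain} of length $T$ consists of the following data:
\begin{itemize}
\item numbers $V_t,q_t>0$ for $t\le T$, and $p_t\in[0,q_t]$ for $t<T$;
\item continuous functions $b_t$ on $[0,\infty)$ with $0\le b_t(\eta)\le\eta$, for $t\le T$;
\item a switch $\iota\in\{0,1\}$.
\end{itemize}
We require that, for all $t<T$ and $\eta\ge0$,
\begin{equation}\label{Z}
\bigl(V_t-b_t(\eta)\bigr)-\bigl(V_{t+1}-b_{t+1}(\eta)\bigr)
>p_tq_t+\frac{\eta\,\bigl(V_t-\iota b_t(\eta)\bigr)_+^2}{q_t^2}.
\end{equation}
Put $u_t=V_t+\sum_{s<t}p_sq_s$ and $r=(V_1+\max_tV_t^2/q_t^2)^{1/2}$. By \eqref{Z}, $u_t-b_t(\eta)$ decreases in $t$ for each $\eta$. Taking $\eta=0$ gives $u_t\le V_1$ and $\sum_tp_t^2\le V_1$.

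Let $v_1,\dots,v_T\in\R^n$ be orthonormal, and let $x^\circ=\sum_{t\le T}q_tv_t$. For $t\le T$ and $0\le\xi\le\iota V_t$, define
\begin{align*}
g_{t,\xi}&=-\sum_{s<t}p_sv_s-\frac{V_t-\xi}{q_t}\,v_t,\\
A_{t,\xi}(x,\eta)&=\ip{g_{t,\xi}}{x}+u_t-\max\{\xi,b_t(\eta)\}-r^2\eta,\\
F_\eta(x)&=\max\Bigl\{2r(\|x\|-\|x^\circ\|),\ \max_{t,\xi}A_{t,\xi}(x,\eta)\Bigr\}.
\end{align*}
The hard family is
\[
h=F_0,\qquad h_\eta=\env_\eta F_\eta,\qquad\text{where}\quad
\env_\eta F(x)=\min_z\Bigl\{F(z)+\frac{\|x-z\|^2}{2\eta}\Bigr\}.
\]
Note that $\|g_{t,\xi}\|\le r$ and $A_{t,\xi}(x^\circ,0)=0$ for all $t$ and $\xi$. In particular $h(x^\circ)=0$.

\subsection{Complexity analysis}

\begin{lemma}\label{lem:class}
With $C=1$ and $B=1+3r^2$, the family lies in $\cP$. It lies in $\cC$ if $b_t(\eta)=\eta$ for all $t$. It lies in $\cJ$ if $\iota=0$ and every $b_t$ is linear.
\end{lemma}

\begin{proof}
A Moreau envelope with parameter $\eta$ is convex and has a $1/\eta$-Lipschitz gradient. If $F$ is convex and $2r$-Lipschitz, then
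\[
\env_\eta F(x)=\max_{\|g\|\le2r}\bigl\{\ip gx-F^*(g)-\tfrac\eta2\|g\|^2\bigr\}.
\]
Hence $0\le\env_{\eta'}F-\env_\eta F\le2r^2(\eta-\eta')$ for $0\le\eta'\le\eta$, where $\env_0F=F$. We also have $0\le F_{\eta'}-F_\eta\le(1+r^2)(\eta-\eta')$ when $\eta'=0$, and for all $\eta'\le\eta$ when $b_t(\eta)=\eta$. Envelopes preserve order and commute with adding constants, so the first two claims follow.

In the last case, $F_\eta(x)=\max_{(g,a,d)\in Y}\{\ip gx+a-\eta d\}$ for a compact convex set $Y$. The minimax theorem gives
\[
h_\eta(x)=\max_{(g,a,d)\in Y}\bigl\{\ip gx+a-\eta\bigl(d+\tfrac12\|g\|^2\bigr)\bigr\},
\]
which is jointly convex in $(x,\eta)$.
\end{proof}

The last formula has the form \eqref{maxform}, with a prox-function that is strongly convex in the variable $g$ paired with $x$.

Let $F^t_\eta$ be defined like $F_\eta$, but using only the radial term and the pieces $A_{s,\xi}$ with $s\le t$. Put $h_\eta^t=\env_\eta F^t_\eta$. These functions do not depend on $v_{t+1},\dots,v_T$.

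\begin{lemma}\label{lem:chain}
There is $\varsigma_0>0$, depending only on the chain, with the following property. If $t<T$ and $|\ip y{v_s}|\le\varsigma_0\|y\|$ for all $s\ge t$, then $h_\eta$ and $h^t_\eta$ have the same value and gradient at $y$, for every $\eta>0$.
\end{lemma}

\begin{proof}
Let $z$ be the minimizer defining $h_\eta^t(y)$. It suffices to show that
\begin{equation}\label{goal}
A_{s,\xi}(z,\eta)\le F_\eta^t(z)\qquad\text{for all $s>t$ and all $\xi$}.
\end{equation}
Indeed, $F_\eta\ge F^t_\eta$, so $z$ is then also the minimizer defining $h_\eta(y)$, and both gradients equal $(y-z)/\eta$.

Put $R=V_1+2r\|x^\circ\|$. Every affine piece is at most $r\|z\|+V_1-r^2\eta$ at $z$. So the radial term gives \eqref{goal} unless $r\|z\|+r^2\eta<R$. Since $\|y-z\|\le2r\eta$, we may assume that
\[
\eta\le R/r^2,\qquad\|y\|\le2R/r .
\]
Let $\tau$ be the least slack in \eqref{Z} over $t<T$ and $0\le\eta\le R/r^2$. It is positive by compactness.

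Let $y'$ be the projection of $y$ onto $\{v_t,\dots,v_T\}^\perp$, and let $z'$ be the minimizer defining $h^t_\eta(y')$. Put
\[
\zeta=\ip{z'}{v_t},\qquad \xi^*=\min\{b_t(\eta),\iota V_t\},\qquad
G=\frac{V_t-\xi^*}{q_t}=\frac{(V_t-\iota b_t(\eta))_+}{q_t}.
\]
We claim that $\ip{z'}{v_s}=0$ for $s>t$ and that $0\le\zeta\le\eta G$. This is clear if $z'=0$. Otherwise, the optimality condition reads $(1+a)z'=y'-\eta g$. Here $a\ge0$ comes from the radial term, and $g$ is a nonnegative combination of slopes of active affine pieces, with total weight at most one. This gives $\ip{z'}{v_s}=0$ for $s>t$, and $\zeta\ge0$. If $\zeta>0$, then every piece $A_{t,\xi}$ with $\xi<\xi^*$ is strictly below $A_{t,\xi^*}$ at $z'$, and so is inactive. Hence $-\ip g{v_t}\le G$, which proves the claim.

For $s>t$, the claim and \eqref{Z} give
\begin{align*}
A_{s,\xi}(z',\eta)-A_{t,\xi^*}(z',\eta)
&\le(G-p_t)\zeta+\bigl(u_s-b_s(\eta)\bigr)-\bigl(u_t-b_t(\eta)\bigr)\\
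&\le\eta G^2+\bigl(u_{t+1}-b_{t+1}(\eta)\bigr)-\bigl(u_t-b_t(\eta)\bigr)\le-\tau .
\end{align*}
The function $A_{s,\xi}(\cdot,\eta)-A_{t,\xi^*}(\cdot,\eta)$ is $2r$-Lipschitz. Proximal maps are nonexpansive, so $\|z-z'\|\le\|y-y'\|\le2\sqrt T\varsigma_0R/r$. Thus \eqref{goal} holds with $\varsigma_0=\tau/(4R\sqrt T)$.
\end{proof}

\begin{lemma}\label{lem:error}
Fix a chain of length $T=N+1$ and a number $\delta>0$. Let $v_1,\dots,v_T$ be a uniformly random orthonormal system in $\R^n$, where $n$ is large enough in terms of the chain and $\delta$. For every randomized method making $N$ oracle calls, with probability at least $1-\delta$ its output $\hat x$ satisfies
\begin{equation}\label{gaplow}
\Psi(\hat x)-\Psi^*\ge V_T-\frac12\sum_{t<T}(q_t-p_t)^2-\frac12q_T^2-\delta .
\end{equation}
If $p_t=q_t$ for all $t<T$ and $q_T^2=V_T$, then on the same event $\|\hat x-x^*\|^2\ge V_T-\delta$.
\end{lemma}

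\begin{proof}
Condition on the method's random seed, and fix $\varsigma\in(0,\varsigma_0]$. Consider the run in which the $t$-th query $(y_t,\eta_t)$ is answered using $h^t_{\eta_t}$, and call its output $y_T$. Then $y_t$ depends only on $v_1,\dots,v_{t-1}$. Given these vectors, each $v_s$ with $s\ge t$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality and a union bound, the event
\[
|\ip{y_t}{v_s}|\le\varsigma\|y_t\|\qquad\text{for all }1\le t\le s\le T
\]
has probability at least $1-T^2/(\varsigma^2(n-T))$. On this event, Lemma~\ref{lem:chain} and induction show that the run coincides with the true run. In particular $\hat x=y_T$.

Write $P=(\sum_{t<T}p_t^2)^{1/2}$. Then
\[
\Psi(\hat x)\ge A_{T,0}(\hat x,0)+\tfrac12\|\hat x\|^2
\ge u_T-(P+r\varsigma)\|\hat x\|+\tfrac12\|\hat x\|^2\ge u_T-\tfrac12(P+r\varsigma)^2 .
\]
Also $\Psi^*\le\Psi(x^\circ)=\frac12\sum_{t\le T}q_t^2$. Subtracting gives \eqref{gaplow} when $\varsigma$ is small.

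Under the additional hypotheses, $-x^\circ=g_{T,0}\in\partial h(x^\circ)$, so $x^*=x^\circ$. Therefore
\[
q_T=\ip{x^*}{v_T}\le\|\hat x-x^*\|+\varsigma\|\hat x\|\le(1+\varsigma)\|\hat x-x^*\|+\varsigma\|x^\circ\| .
\]
Choosing first $\varsigma$ small and then $n$ large completes the proof.
\end{proof}

It remains to choose the scalar data of the chain.

\begin{theorem}\label{thm:lower}
Fix $\mu,B,C>0$, one of the three classes, and one of the two criteria. Let $\kappa$ be the corresponding number in Table~\ref{tab}, and let $0<\kappa'<\kappa$. For all sufficiently large $N$ and every $\delta>0$, there are a dimension $n$ and a distribution over families in the class with the following property. With $f\equiv0$ and $\chi=\frac\mu2\|\cdot\|^2$, every randomized method making $N$ oracle calls has error greater than
\[
\frac{\kappa'BC}{\mu N^2}
\]
with probability at least $1-\delta$. On these instances the initial gap $\Psi(0)-\Psi^*$ tends to zero as $N\to\infty$.
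\end{theorem}

\begin{proof}
Let $T=N+1$. We construct chains with $r\to0$ as $N\to\infty$. Then the constant $1+3r^2$ in Lemma~\ref{lem:class} is removed by normalization, which changes the errors by a factor $1+o(1)$. Also $\Psi(0)-\Psi^*\le2r^2$, because $h$ is $2r$-Lipschitz.

The number $q_T$ does not occur in \eqref{Z}. We take $q_T=V_T^{1/2}$ for the distance and $q_T=V_T^{3/4}$ for the gap. In every construction below $V_T\to0$. Hence $V_T/q_T\to0$, and for the gap $q_T^2=o(V_T)$.

For $\cJ$ we always take $\iota=0$, $b_t(\eta)=(t-1)\eta/N$, and $q_t^2=NV_t^2$ for $t<T$. The terms in $\eta$ then cancel, and \eqref{Z} becomes
\begin{equation}\label{ZJ}
V_t-V_{t+1}>p_tq_t .
\end{equation}
For $\cC$ we always take $\iota=1$ and $b_t(\eta)=\eta$. Since $\max_{\eta\ge0}\eta(V-\eta)_+^2=4V^3/27$, condition \eqref{Z} becomes
\begin{equation}\label{ZC}
q_t^2\,(V_t-V_{t+1}-p_tq_t)>\tfrac4{27}V_t^3 .
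\end{equation}

\emph{The distance, for $\cJ$ and $\cC$.} Fix $c\in(\kappa',\kappa)$, and put $s_t=t+\sqrt N$ and $p_t=q_t$.

For $\cJ$, take $V_t=c/(Ns_t)$. The two sides of \eqref{ZJ} are $(c+o(1))/(Ns_t^2)$ and $c^2/(Ns_t^2)$. So \eqref{ZJ} holds for large $N$, since $c<1$.

For $\cC$, take $V_t=c/s_t^2$ and $q_t^2=c/s_t^3$. The two sides of \eqref{ZC} are $(c^2+o(1))/s_t^6$ and $\frac4{27}c^3/s_t^6$. So \eqref{ZC} holds for large $N$, since $c<27/4$.

In both cases $r\to0$ and $N^2V_T\to c$, and Lemma~\ref{lem:error} gives the claim.

\emph{The gap, for $\cJ$ and $\cC$.} Fix $\theta,\hat m\in(0,1)$, and put $\hat I=\int_0^{\hat m}\rho$ and $\Delta=\hat I/N$. Define $\hat m=m_1>\dots>m_T=0$ by $\int_{m_{t+1}}^{m_t}\rho=\Delta$. Take $V_t=a\rho(m_t)$, where $a>0$ is chosen below; thus $V_T=a$. By Cauchy's mean value theorem and \eqref{rho}, there are $\tilde m_t\in(m_{t+1},m_t)$ with
\[
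V_t-V_{t+1}=a\Delta\,\frac{\tilde m_t+1-2/\nu}{1-\tilde m_t^2}.
\]
Set $p_t=\tilde m_tq_t$. Note that $\rho(\tilde m_t)/\rho(m_t)\to1$ uniformly in $t$.

For $\cJ$, take $a=\theta\Delta/N$, so that $q_t^2=\theta a\Delta\rho(m_t)^2$. Then \eqref{ZJ} reads $\rho(\tilde m_t)^2>\theta\rho(m_t)^2$, which holds for large $N$.

For $\cC$, take $a=\frac32\theta\Delta^2$ and $q_t^2=2a\Delta/(3(1-\tilde m_t^2))$. Then $V_t-V_{t+1}-p_tq_t=a\Delta/(3(1-\tilde m_t))$, so the left side of \eqref{ZC} equals $\frac29a^2\Delta^2\rho(\tilde m_t)^3$. Thus \eqref{ZC} reads $\rho(\tilde m_t)^3>\theta\rho(m_t)^3$, which again holds for large $N$.

In both cases $r^2=\mathcal O(N^{-1})$ and $q_t^2\le2a\Delta/(\nu(1-\tilde m_t^2))$. By \eqref{rho},
\[
\frac12\sum_{t<T}(q_t-p_t)^2\le\frac a\nu\sum_{t<T}\frac{1-\tilde m_t}{1+\tilde m_t}\,\Delta
\le\frac a\nu\bigl(\nu-I_\nu+o(1)\bigr).
\]
Apply Lemma~\ref{lem:error} with a tolerance that is $o(a)$. The gap is then at least
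\[
a\Bigl(\frac{I_\nu}\nu-o(1)\Bigr)=\frac{\theta\hat I^{\,\nu-1}I_\nu-o(1)}{2N^2}.
\]
If $\theta$ and $\hat m$ are close enough to $1$, this exceeds $\kappa'/N^2$ for large $N$.

\emph{Both criteria, for $\cP$.} Here $b_t(\eta)$ may change abruptly with $\eta$. We use this freedom to spend the allowed bias $\eta$ over the range of $t$ in which the level $\eta$ would be most useful.

Let $z_0\in(2.14,2.15)$ be the root greater than $1$ of $z^3e^{2-2z}=1$. Put $c=z_0^3/(z_0-1)>8.59$, and define
\[
w(z)=\begin{cases}z^{-2},&0<z\le1,\\ e^{2-2z},&1\le z\le z_0,\\ z^{-2}-1/c,&z\ge z_0,\end{cases}
\qquad Y(z)=z^3w(z)_+,\quad Y(0)=0 .
\]
The function $w$ is continuously differentiable. On $[1,z_0]$ we have $1\le Y\le27/(8e)<5/4$. Elsewhere $Y\le1$, since $z-z^3/c$ decreases for $z\ge z_0$. Consequently
\begin{equation}\label{w}
-z^3w'(z)=2\max\{1,Y(z)\}.
\end{equation}
In particular, $z^{-2}-w(z)$ is nondecreasing and takes values in $[0,1/c]$.

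Take $\iota=1$, $s_t=1.01\,(t+\sqrt N)$, and
\[
V_t=\frac c{s_t^2},\qquad p_t^2=q_t^2=\frac{10\,c}{9s_t^3},\qquad
b_t(\eta)=V_t-c\eta\,w(s_t\sqrt\eta),\quad b_t(0)=0 .
\]
Then $b_t$ is continuous and $0\le b_t(\eta)\le\eta$. Write $Y_t=Y(s_t\sqrt\eta)$. By \eqref{w}, the left side of \eqref{Z} equals
\[
\int_{s_t}^{s_t+1.01}\frac{2c}{s^3}\max\{1,Y(s\sqrt\eta)\}\,ds
=(2.02+o(1))\,\frac c{s_t^3}\max\{1,Y_t\}.
\]
This estimate is uniform in $t$ and $\eta$, because $Y$ is continuous with compact support. Since $0\le Y_t\le5/4$, the right side of \eqref{Z} equals
\[
\frac c{s_t^3}\Bigl(\frac{10}9+\frac9{10}Y_t^2\Bigr)\le2.014\,\frac c{s_t^3}\max\{1,Y_t\}.
\]
So \eqref{Z} holds for large $N$. Finally $r\to0$ and $N^2V_T\to c/1.01^2>8.4$. Lemma~\ref{lem:error} gives the claim for both criteria.
\end{proof}

\begin{remark}\label{rem:same}
The separation concerns oracles: on $\R^n$, the three classes contain smoothings of exactly the same functions $h$, with the same $B$ and $C$. Indeed, \eqref{plain} implies that $h^*\le h_\eta^*\le h^*+B\eta$ and that $h_\eta^*$ is $\eta/C$-strongly convex. So every finitely supported random vector $G$ in $\dom h^*$ satisfies
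\[
\frac\eta{2C}\,\mathbb E\|G-\mathbb EG\|^2\le B\eta+\mathbb Eh^*(G)-h^*(\mathbb EG).
\]
Letting $\eta\to\infty$ bounds the variance of $G$ by $2BC$. The supremum of these variances is the squared circumradius of $\dom h^*$, so this set lies in a ball of radius $\sqrt{2BC}$, say with center $g_0$. Then
\[
\max_g\bigl\{\ip gx-h^*(g)-\tfrac\eta{2C}\|g-g_0\|^2\bigr\}
\]
is a max-form smoothing of $h$ with constants $B$ and $C$. See \cite{SG} for optimal smoothings of sublinear functions.
\end{remark}

\section{Conclusion}\label{sec:concl}

We determined the leading constant in the oracle complexity of strongly convex composite optimization for compatible and for jointly convex smoothing families, for both the objective gap and the distance. The compatibility condition of \cite{WXZ} is strictly less informative than joint convexity and strictly more informative than \eqref{plain} alone. For $\cJ$ and $\cC$, neither randomization nor an adaptive choice of the smoothing parameter improves the constant. A smooth component adds only logarithmically many evaluations of its own gradient.

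Three questions remain open. We have not found the exact constants for $\cP$. Our method depends on the target accuracy and uses a warm start, and we do not know the best gap constant for methods that must be accurate at every iteration. Finally, our oracle is exact. With variance $\sigma^2$, the smoothing and noise terms in the bound of \cite{WXZ} are comparable when $\sigma^2$ is of order $\sqrt{BC\mu\epsilon}$, and we do not know the sharp complexity in that regime.

\begin{thebibliography}{99}\small
\bibitem{ACN} B. Adcock, M. J. Colbrook, M. Neyra-Nesterenko. Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268.
\bibitem{AH} Z. Allen-Zhu, E. Hazan. Optimal black-box reductions between optimization objectives. \emph{NeurIPS}, 2016.
\bibitem{BT} A. Beck, M. Teboulle. Smoothing and first order methods: a unified framework. \emph{SIAM J. Optim.} 22, 2012.
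\bibitem{CP} A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40, 2011.
\bibitem{DG} J. Diakonikolas, C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{DT} Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity} 68, 2022.
\bibitem{GN} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{JDR} U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
\bibitem{KF} D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.} 159, 2016.
\bibitem{Lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159, 2016.
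\bibitem{LO} G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. \emph{Comput. Optim. Appl.} 82, 2022.
\bibitem{Nes05} Yu. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
\bibitem{Nes05b} Yu. Nesterov. Excessive gap technique in nonsmooth convex minimization. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{OX} Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.
\bibitem{SG} T. Samakhoana, B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681.
\bibitem{TDr} A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.} 199, 2023.
\bibitem{TD} Q. Tran-Dinh. Adaptive smoothing algorithms for nonsmooth composite convex minimization. arXiv:1509.00106.
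\bibitem{UBDT} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{WXZ} X. Wu, Z. Xu, H. Zhang. Restart-free oracle-efficient methods for strongly convex composite optimization. arXiv:2602.04161.
\bibitem{WG} Y. Wu, B. Grimmer. A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502.
\bibitem{ZG} A. Zoll, B. Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505.
\end{thebibliography}

\end{document}
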